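# Viable Limit Sets and an Invariance Principle via Limiting Equations for G-Brownian-Motion-Driven Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

## I. Abstract

For stochastic differential equations driven by $G$-Brownian motion ($G$-SDEs), the invariance principle of Peng, Zhou, Lin and Mao shows that solutions approach the zero set of the dissipation rate of a Lyapunov function. Under the same Lyapunov condition, we prove that they quasi-surely approach the part of that set in which a limiting diffusion can remain forever. We require only that the coefficients be locally equicontinuous in the state and that the drift terms be locally bounded, uniformly in time. No time-uniform bound on the diffusion coefficient is assumed.

The proof rests on the fact that limit sets of quasi-surely bounded solutions are viable. Conversely, every compact connected viable set of an autonomous, locally Lipschitz equation is a limit set of some perturbation that fades near that set. For such equations with a radially unbounded weak Lyapunov function, we also obtain a necessary and sufficient convergence criterion. Without equicontinuity, solutions still approach the convex hull of the zero set, and an example shows that they can fill it.

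## II. Introduction

LaSalle's principle [2] has two parts. A Lyapunov function confines the limit set of a bounded trajectory to the set where the dissipation vanishes. Invariance of the limit set then excludes most of that set. Artstein [3] extended the second part to time-dependent equations by means of limiting equations.

For time-homogeneous Markov processes, Kushner [4] proved a version with convergence in probability. Ignatyev and Mandrekar [5] gave a Barbashin–Krasovskii theorem for autonomous SDEs. Sample-path principles are known for time-homogeneous piecewise deterministic and hybrid systems [6, 7]. For time-dependent SDEs, Mao [8] established the first part of LaSalle's principle almost surely, and [9] contains local and sign-indefinite extensions.

Peng, Zhou, Lin and Mao [1] carried Mao's theorem over to uncertain volatility, that is, to the $G$-SDE
$$
dx(t)=f(x(t),t)\,dt+g(x(t),t)\,dB(t)+h(x(t),t)\,d\langle B\rangle(t),\qquad x(0)=x_0. \tag{1}
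$$
They assume that $f,g,h$ are locally Lipschitz and locally bounded in $x$, uniformly in $t$. They show that a radially unbounded $V\ge0$ with $\mathcal LV\le\gamma(t)-\eta(x)$, where $\gamma$ is integrable and $\eta\ge 0$ is continuous, forces $d(x(t),\operatorname{Ker}\eta)\to0$ quasi-surely [1, Theorem V.10]. This is the work closest to ours. It gives no information about the motion inside $\operatorname{Ker}\eta$.

In this article we prove the second part of LaSalle's principle for (1), under weaker hypotheses. The deterministic argument does not apply, because the time shifts of a noisy trajectory need not be precompact. Markovian arguments do not apply either, because the volatility may depend on the whole past.

Section III defines limiting diffusions and the set $\operatorname{Viab}(K)$ of points from which some limiting diffusion stays in $K$ forever. Section IV proves the following theorem.

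**THEOREM II.1.** *Suppose that $f,g,h$ are locally equicontinuous in $x$ and that $f,h$ are locally bounded, uniformly in $t$. If a solution of (1) is quasi-surely bounded, then its limit set $\Lambda$ satisfies $\Lambda=\operatorname{Viab}(\Lambda)$ quasi-surely.*

We first show that boundedness of the solution already controls $g$. We then shift the conditional law of the future, which is Knight's prediction process [10], instead of the trajectory. These laws are precompact. Lévy's zero–one law, used in the manner of Blackwell and Dubins [11], shows that their limits are carried by limits of shifts of the observed trajectory. The same section gives a converse for autonomous, locally Lipschitz limits. Section V derives the main result.

**THEOREM II.2.** *Let the coefficients be as in Theorem II.1, and let the Lyapunov condition of [1] hold (Assumption V.1). Then, for every solution, quasi-surely, $V(x(t),t)$ has a finite limit and*
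$$
\lim_{t\to\infty}d\big(x(t),\operatorname{Viab}(\operatorname{Ker}\eta)\big)=0 .
$$
*For each $\varepsilon>0$, the total time spent at distance at least $\varepsilon$ from this set is bounded in probability, uniformly over all volatility scenarios.*

Since $\operatorname{Viab}(\operatorname{Ker}\eta)\subset\operatorname{Ker}\eta$, this contains the theorem of [1]. To our knowledge, it is new even for time-dependent equations driven by classical Brownian motion. Section V also contains the exact convergence criterion and the convex hull theorem. Section VI gives an application to stabilization by noise and shows that neither hypothesis on the coefficients can be deleted. Section VII concludes, and Section VIII contains the deferred proofs.

## III. Preliminaries

Let $\Gamma$ be a nonempty compact convex set of nonnegative definite $m\times m$ matrices, and let $G(A)=\frac12\max_{q\in\Gamma}\operatorname{tr}(Aq)$. Degenerate matrices are allowed.

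We use the standard representation of the $G$-expectation [12–14]. Let $\mathcal Q$ be the set of laws, called *scenarios*, under which the canonical process $B$ is a continuous martingale from $0$ with $d\langle B\rangle=q(t)\,dt$ and $q(t)\in\Gamma$. Then $\hat{\mathbb E}=\sup_{Q\in\mathcal Q}E_Q$, and the capacity is $c=\sup_{Q\in\mathcal Q}Q$. A property holds quasi-surely (q.s.) if it holds $Q$-a.s. for every $Q\in\mathcal Q$.

As in [1], the coefficients are continuous on $\mathbb R^d\times\mathbb R_+$ and $h^{kij}=h^{kji}$. A *solution* is a process on $[0,\infty)$ that, under each $Q$, is continuous, is adapted to the augmented filtration $(\mathscr F_t)$, and satisfies (1) in Itô's sense. Matrices carry the Frobenius norm.

**Assumption III.1.** For each $N$, $\ \sup_{|x|\le N,\,t\ge0}(|f(x,t)|+|h(x,t)|)<\infty$.

**Assumption III.2.** For each $N$, the maps $x\mapsto(f,g,h)(x,t)$, $t\ge0$, have a common finite modulus of continuity on $\{|x|\le N\}$.

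For $q\in\Gamma$ put $b^k(x,t,q)=f^k+\sum_{i,j}h^{kij}q_{ij}$ and $a(x,t,q)=gqg^\top$. For $p\in\mathbb R^d$ and symmetric $A$, define
$$
H(x,t,p,A)=\max_{q\in\Gamma}\Big\{p\cdot b(x,t,q)+\tfrac12\operatorname{tr}\big(A\,a(x,t,q)\big)\Big\}.
$$
The operator of [1] is $\mathcal LV=V_t+H(x,t,V_x,V_{xx})$. We write $H^t(x,s,p,A)=H(x,t+s,p,A)$. Let $\mathcal W=C(\mathbb R_+;\mathbb R^d)$, with the topology of locally uniform convergence and coordinate process $w$.

**Definition III.3.** A *Hamiltonian* is a locally bounded Borel function $J(x,s,p,A)$ that is continuous in $(x,p,A)$ and sublinear in $(p,A)$. Put $J\varphi(x,s)=J(x,s,\varphi_x(x),\varphi_{xx}(x))$. A *$J$-diffusion from $z$* is a law on $\mathcal W$ under which $w(0)=z$ and
$$
\varphi(w(r))-\int_0^rJ\varphi(w(s),s)\,ds
$$
is a supermartingale for every $\varphi\in C_c^2(\mathbb R^d)$.

The next lemma is a standard fact about martingale problems. Its proof is recalled in Appendix VIII A.

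**Lemma III.4.**

(i) *The $J$-diffusions from $z$ are exactly the laws of Itô processes from $z$ whose drift $\beta$ and diffusion matrix $\alpha$ satisfy, almost everywhere,*
$$
p\cdot\beta(s)+\tfrac12\operatorname{tr}(A\alpha(s))\le J(w(s),s,p,A)\quad\text{for all }(p,A). \tag{2}
$$
*For $J=H$, this means that $(\beta,\alpha)(s)=(b,a)(w(s),s,q(s))$ with $q(s)\in\Gamma$.*

(ii) *If the coefficients are locally Lipschitz in $x$, uniformly in $t$, and (1) has a solution, then every $H$-diffusion from $x_0$ is the law of that solution under some scenario.*

The following definition combines Artstein's limiting equations [3] with stochastic viability [15].

**Definition III.5.** Let $t_n\to\infty$ and let $H^*$ be a Hamiltonian. We write $H^{t_n}\to H^*$, and call $H^*$ a *limiting Hamiltonian*, if
$$
\int_0^TH(x,t_n+s,p,A)\,ds\longrightarrow\int_0^TH^*(x,s,p,A)\,ds\quad\text{for all }T,x,p,A. \tag{3}
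$$
A *limiting diffusion* is an $H^*$-diffusion for some such $H^*$. For closed $K\subset\mathbb R^d$, $\operatorname{Viab}(K)$ is the set of $z$ from which some limiting diffusion almost surely stays in $K$ for all time. We call $K$ *viable* if $\operatorname{Viab}(K)=K$.

The limit in (3) is unique up to a null set of times. For an autonomous equation, $H^*=H$.

## IV. Limit Set Theorem for $G$-SDEs

We begin with the lemma that replaces the bound on $g$ assumed in [1].

**Lemma IV.1.** *Let Assumptions III.1 and III.2 hold, and let a solution be q.s. bounded. Then*
$$
g(x,t)=\bar g(x,t)+e(t),\qquad \lim_{t\to\infty}\int_t^{t+1}\nu(s)\,ds=0,\qquad \nu(t):=\max_{q\in\Gamma}|e(t)q^{1/2}|^2, \tag{4}
$$
*where $e$ is Borel and $\bar g$ is bounded on $\{|x|\le N\}\times\mathbb R_+$ for every $N$.*

**Proof.** Take $q^\circ$ in the relative interior of $\Gamma$. For some $\varepsilon>0$ we have $q^\circ+\varepsilon(q^\circ-q)\in\Gamma$ for all $q\in\Gamma$. Hence
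$$
q\le(1+\varepsilon^{-1})\,q^\circ\qquad(q\in\Gamma). \tag{5}
$$
Let $Q^\circ$ be the scenario with $q(t)\equiv q^\circ$. Choose $N$ such that $E=\{\sup_t|x(t)|<N\}$ has $Q^\circ(E)>0$, and let $C$ bound $|b|$ for $|x|\le N$. For the $i$th row $g_i$ of $g$, put
$$
\mu_i(t)=\min_{|x|\le N}g_i(x,t)\,q^\circ g_i(x,t)^\top .
$$

We claim that $\int_t^{t+1}\mu_i\to0$. Otherwise, $\int_{t_n}^{t_n+1}\mu_i\ge\delta>0$ along some $t_n\uparrow\infty$. On $E$, the scalar local martingale $M_n(r)=\int_{t_n}^{t_n+r}g_i(x(s),s)\,dB(s)$ satisfies
$$
\sup_{r\le1}|M_n(r)|\le2N+C,\qquad\langle M_n\rangle(1)\ge\delta .
$$
By the Dambis–Dubins–Schwarz theorem [16, Chapter V], on an extension of the space, $M_n$ is a time change of a standard Brownian motion $W_n$ independent of $\mathscr F_{t_n}$. Therefore
$$
Q^\circ(E\mid\mathscr F_{t_n})\le\operatorname{Prob}\Big(\sup_{u\le\delta}|W_n(u)|\le2N+C\Big)=:\theta<1,
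$$
with $\theta$ independent of $n$. Lévy's zero–one law gives $1_E\le\theta$ almost surely. This contradicts $Q^\circ(E)>0$.

Let $\xi_i(t)$ be a Borel choice of minimizer in $\mu_i(t)$, and let $e(t)$ have rows $g_i(\xi_i(t),t)$. By (5), $\nu\le(1+\varepsilon^{-1})\sum_i\mu_i$. The rows $g_i(x,t)-g_i(\xi_i(t),t)$ of $\bar g$ are bounded on balls, uniformly in $t$, by Assumption III.2. ∎

The next lemma is proved in Appendix VIII B.

**Lemma IV.2.** *Let Assumptions III.1 and III.2 and the decomposition (4) hold.*

(i) *Every sequence $t_n\to\infty$ has a subsequence along which $H^{t_n}$ converges. If $H^{t_n}\to H^*$ and $t_n'-t_n\to0$, then $H^{t_n'}\to H^*$.*

(ii) *Let $H^{t_n}\to H^*$, and let $P_n$ be an $H^{t_n}$-diffusion from $z_n\to z$. Suppose that*
$$
\lim_{N\to\infty}\limsup_{n\to\infty}P_n\Big(\sup_{s\ge0}|w(s)|>N\Big)=0. \tag{6}
$$
*Then $(P_n)$ is tight, and each weak limit point is an $H^*$-diffusion from $z$.*

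Given a solution and a scenario $Q$, let $\pi_t$ be a regular conditional law of $x(t+\cdot)\in\mathcal W$ given $\mathscr F_t$.

**Lemma IV.3.** *For each $t$, $Q$-almost surely, $\pi_t$ is an $H^t$-diffusion from $x(t)$.*

**Proof.** Clearly $\pi_t(w(0)=x(t))=1$ a.s. Fix $\varphi\in C_c^2$, $r<r'$ and $F\in\sigma(w(s):s\le r)$. Itô's formula and the tower property give, a.s.,
$$
\int_F\Big(\varphi(w(r'))-\varphi(w(r))-\int_r^{r'}H^t\varphi(w(s),s)\,ds\Big)\,\pi_t(dw)\le0 .
$$
One null set serves for all rational $r,r'$, all $F$ in a countable generating algebra, and a countable family of $\varphi$ that is $C^2$-dense among the functions supported in each ball of integer radius. Approximation and the monotone class theorem give the remaining cases. ∎

For a trajectory of (1), define its limit set and its set of limit paths by
$$
\Lambda=\bigcap_{k\ge1}\overline{\{x(t):t\ge k\}}\subset\mathbb R^d,\qquad
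\Pi=\bigcap_{k\ge1}\overline{\{x(t+\cdot):t\ge k\}}\subset\mathcal W .
$$
Every path in $\Pi$ takes its values in $\Lambda$.

**THEOREM IV.4 (Limit Set Theorem).** *Let Assumptions III.1 and III.2 hold, and let a solution be q.s. bounded. Then quasi-every trajectory has the following property. Whenever $t_n\to\infty$, $x(t_n)\to z$ and $H^{t_n}\to H^*$, there is an $H^*$-diffusion $P$ from $z$ with $P(\Pi)=1$. In particular, $\Lambda$ is q.s. nonempty, compact, connected and viable.*

**Proof.** Fix $Q$ and a countable base $(U_j)$ of $\mathcal W$. Let $\mathcal C$ be the countable family consisting of the sets $\mathcal W\setminus U_j$ and $\{\sup_s|w(s)|\le N\}$, $N\in\mathbb N$. For $F\in\mathcal C$ and $k\in\mathbb N$, put
$$
E_{F,k}=\{x(t+\cdot)\in F\text{ for all rational }t\ge k\}.
$$
For rational $t\ge k$ we have $\pi_t(F)\ge Q(E_{F,k}\mid\mathscr F_t)$ a.s. The right side tends a.s. to $1_{E_{F,k}}$. Hence, outside one $Q$-null set, the trajectory is bounded, Lemma IV.3 holds at all rational times, and for all $F\in\mathcal C$,
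$$
x(t+\cdot)\in F\text{ for all large }t\quad\Longrightarrow\quad\lim_{t\to\infty,\ t\in\mathbb Q}\pi_t(F)=1. \tag{7}
$$

Fix a trajectory outside this null set. The rest of the proof is deterministic, so $t_n$, $z$ and $H^*$ may depend on the trajectory. Lemma IV.1 makes Lemma IV.2 available. By continuity of the trajectory and Lemma IV.2(i), we may take the $t_n$ rational.

Boundedness and (7) give (6) for $P_n=\pi_{t_n}$. A subsequence therefore converges weakly to an $H^*$-diffusion $P$ from $z$.

Each path outside $\Pi$ lies in some $U_j$ that $x(t+\cdot)$ avoids for all large $t$. For such a $j$, (7) and the portmanteau theorem give
$$
P(U_j)\le\liminf_n\pi_{t_n}(U_j)=0 .
$$
These countably many sets cover $\mathcal W\setminus\Pi$, so $P(\Pi)=1$.

By Lemma IV.2(i), the argument applies to every $z\in\Lambda$, so $\Lambda$ is viable. The other properties hold for the limit set of any bounded continuous path. ∎

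For an autonomous limit, no further property of limit sets can be deduced from the limiting equation alone.

**THEOREM IV.5 (Converse).** *Let $f,g,h$ be independent of $t$ and locally Lipschitz, with Hamiltonian $H$. For a nonempty compact set $K$, the following are equivalent.*

(a) *$K$ is connected and viable.*

(b) *There is an equation of the form (1), driven by a possibly higher-dimensional and degenerate $\tilde G$-Brownian motion, such that:*

- *its coefficients are bounded, are Lipschitz in $x$ uniformly in $t$, and vanish outside a fixed ball;*
- *its Hamiltonian converges pointwise to $H$ as $t\to\infty$, for $x$ in a neighborhood of $K$;*
- *for some initial point and some scenario, $\Lambda=K$ almost surely.*

The proof is in Appendix VIII C.

**Remark IV.6.** Limit sets of bounded solutions of asymptotically autonomous ordinary differential equations are chain recurrent [17]. Theorem IV.5 shows that this fails here: $[-1,1]$ is connected and viable for $\dot x=-x$. The cause is slowly fading noise, an effect known from annealing [18]. Theorem IV.5 concerns the sharpness of Theorem IV.4. We do not claim that the perturbed equation preserves a prescribed Lyapunov function.

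## V. Invariance Principle via Limiting Equations

We use the Lyapunov condition of [1] without change.

**Assumption V.1.** There are $V\in C^{2,1}(\mathbb R^d\times\mathbb R_+;\mathbb R_+)$, $\gamma\in L^1(\mathbb R_+;\mathbb R_+)$ and $\eta\in C(\mathbb R^d;\mathbb R_+)$ such that
$$
\lim_{|x|\to\infty}\inf_{t\ge0}V(x,t)=\infty,\qquad\mathcal LV(x,t)\le\gamma(t)-\eta(x).
$$

The following estimates are the usual supermartingale step of [1, 8].

**Proposition V.2.** *Let Assumption V.1 hold, let $P$ be an $H^t$-diffusion from $z$, and put $v=V(z,t)+\|\gamma\|_{L^1}$. Then $V(w(s),t+s)$ has a finite limit $P$-a.s., and*
$$
E_P\int_0^\infty\eta(w(s))\,ds\le v,\qquad P\Big(\sup_{s\ge 0}V(w(s),t+s)\ge R\Big)\le\frac vR. \tag{8}
$$
*In particular, every solution is q.s. bounded.*

**Proof.** By Lemma III.4(i) and Itô's formula,
$$
V(w(s),t+s)+\int_{t+s}^\infty\gamma(u)\,du+\int_0^s\eta(w(u))\,du
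$$
is a nonnegative local supermartingale, hence a supermartingale. Apply the convergence theorem and the maximal inequality. Boundedness follows from the growth of $V$. ∎

**THEOREM V.3 (Invariance Principle).** *Let Assumptions III.1, III.2 and V.1 hold. Let $x$ be a solution and put $\mathcal M=\operatorname{Viab}(\operatorname{Ker}\eta)$.*

(i) *Quasi-surely, $V_\infty=\lim_{t\to\infty}V(x(t),t)$ exists and is finite, and $\Lambda$ is a compact, connected, viable subset of $\mathcal M$. Hence $d(x(t),\mathcal M)\to0$ and $\eta(x(t))\to0$.*

(ii) *If $V$ does not depend on $t$, put $Z=\operatorname{Ker}\eta\cap\{V=V_\infty\}$. Quasi-surely, $\Lambda\subset\operatorname{Viab}(Z)$, and for every limiting Hamiltonian $H^*$ some $H^*$-diffusion stays in $Z$.*

(iii) *For $\varepsilon>0$, let $T_\varepsilon$ be the Lebesgue measure of $\{t:d(x(t),\mathcal M)\ge\varepsilon\}$. Then $\lim_{\ell\to\infty}c(T_\varepsilon>\ell)=0$.*

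**Proof.** (i) By Proposition V.2, quasi-surely the trajectory is bounded, $V_\infty$ exists and $\int_0^\infty\eta(x(t))\,dt<\infty$. If $w=\lim_nx(t_n+\cdot)\in\Pi$, then
$$
\int_0^T\eta(w(s))\,ds=\lim_n\int_{t_n}^{t_n+T}\eta(x(s))\,ds=0\qquad\text{for all }T .
$$
So every path in $\Pi$ stays in $\operatorname{Ker}\eta$. By Theorem IV.4, every $z\in\Lambda$ is the starting point of a limiting diffusion carried by $\Pi$. Thus $z\in\mathcal M$.

(ii) Here $\Lambda\subset Z$, and $\Lambda$ is viable. Given $H^{t_n}\to H^*$, pass to a subsequence along which $x(t_n)$ converges and apply Theorem IV.4.

(iii) Fix $R>0$. We claim that there is an integer $n$ with the following property. If $t\ge n$, $V(z,t)\le R$ and $d(z,\mathcal M)\ge\varepsilon$, then every $H^t$-diffusion $P$ from $z$ satisfies
$$
E_P\int_0^n\eta(w(s))\,ds\ge\frac1n. \tag{9}
$$
Otherwise, choose a counterexample $(t_n,z_n,P_n)$ for each $n$. The growth of $V$ shows that $(z_n)$ is bounded and, together with (8), gives (6). By Lemma IV.2, a subsequence of $(P_n)$ converges to a limiting diffusion $P$ from a point $z$ with $d(z,\mathcal M)\ge\varepsilon$. Lower semicontinuity gives $E_P\int_0^T\eta(w(s))\,ds=0$ for all $T$. Hence $z\in\mathcal M$, a contradiction.

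Let $A_t=\{V(x(t),t)\le R,\ d(x(t),\mathcal M)\ge\varepsilon\}$ and $v_0=V(x_0,0)+\|\gamma\|_{L^1}$. For each $Q$ and $t\ge n$, Lemma IV.3 and (9) give
$$
Q(A_t)\le n\,E_Q\int_t^{t+n}\eta(x(s))\,ds .
$$
Integrating and using (8), we get $\int_0^\infty Q(A_t)\,dt\le n+n^2v_0$. Since $n$ does not depend on $Q$,
$$
c(T_\varepsilon>\ell)\le\frac{v_0}{R}+\frac{n+n^2v_0}{\ell}.
$$
Let $\ell\to\infty$ and then $R\to\infty$. ∎

**Remark V.4.** The hypotheses of [1, Theorem V.10] imply Assumptions III.1, III.2 and V.1. They also imply that a solution exists [1, Propositions V.3 and V.6]. That theorem is therefore contained in part (i).

If Assumption III.2 is also removed, a weaker conclusion survives. Apart from continuity and the Lyapunov inequality, the next theorem imposes nothing on $g$.

**THEOREM V.5.** *Under Assumptions III.1 and V.1, every solution satisfies*
$$
\Lambda\subset\operatorname{conv}(\Lambda\cap\operatorname{Ker}\eta)\qquad\text{q.s.}
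$$
*In particular, $d(x(t),\operatorname{Ker}\eta)\to0$ q.s. whenever $\operatorname{Ker}\eta$ is convex.*

**Proof.** Fix $Q$, $p\in\mathbb Q^d$, $r\in\mathbb Q$ and an integer $N>|x_0|$. Put
$$
\tau_N=\inf\{t:|x(t)|\ge N\},\qquad Y(t)=(p\cdot x(t\wedge\tau_N)-r)^+ .
$$
By Assumption III.1, $p\cdot x(t\wedge\tau_N)+Ct$ is a submartingale for some constant $C\ge0$. Jensen's inequality gives $E_Q[Y(t+s)\mid\mathscr F_t]\ge Y(t)-Cs$.

For $\delta>0$, the random variable $I_k=\sup_{t\ge k}\delta^{-1}\int_t^{t+\delta}Y$ is bounded, and
$$
Y(t)\le C\delta+E_Q[I_k\mid\mathscr F_t]\qquad(t\ge k).
$$
Martingale convergence and continuity of $Y$ yield $\limsup_tY(t)\le C\delta+I_k$ a.s. Let $k\to\infty$ and then $\delta\to0$ along a sequence. We obtain, a.s. and simultaneously for all $p,r,N$,
$$
\int_0^\infty Y(t)\,dt<\infty\quad\Longrightarrow\quad Y(t)\to0. \tag{10}
$$

Take a bounded trajectory satisfying (10) and $\int_0^\infty\eta(x(t))\,dt<\infty$, and choose $N$ with $\tau_N=\infty$. The set $\Lambda_0=\Lambda\cap\operatorname{Ker}\eta$ is compact and nonempty. Suppose that $z\in\Lambda\setminus\operatorname{conv}\Lambda_0$. Choose rational $p,r$ with $\max_{y\in\Lambda_0}p\cdot y<r<p\cdot z$.

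At large times with $p\cdot x(t)\ge r$, the value $\eta(x(t))$ is bounded away from zero. Otherwise $\Lambda_0$ would contain a point $y$ with $p\cdot y\ge r$. These times therefore have finite measure, and $\int_0^\infty Y<\infty$. Now (10) gives $p\cdot z\le r$, a contradiction. ∎

For autonomous equations, viability decides convergence exactly. For classical SDEs, a sufficient condition of this type appears in [5].

**Corollary V.6.** *Let $f,g,h$ be independent of $t$ and locally Lipschitz. Let $V\in C^2(\mathbb R^d;\mathbb R_+)$ be radially unbounded with $\mathcal LV\le0$. The following are equivalent.*

(a) *For every $x_0$, $V(x(t))\to0$ q.s.*

(b) *There is no pair $(x_0,Q)$ with $V(x_0)>0$ such that $V(x(t))=V(x_0)$ for all $t$, $Q$-a.s.*

(c) *For all $N,\varepsilon>0$, $\displaystyle\lim_{t\to\infty}\sup_{|x_0|\le N}c\Big(\sup_{s\ge t}V(x(s))\ge\varepsilon\Big)=0$.*

**Proof.** The implications (c)⇒(a)⇒(b) are immediate. Theorem V.3(ii) and Lemma III.4(ii) give (b)⇒(a). To obtain (c) from (b), put $U=1-e^{-V}$ and fix $0<r<R$. Both $V(w)$ and $U(w)$ are supermartingales under every $H$-diffusion.

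There is an $n$ such that $E_PU(w(n))\le U(z)-1/n$ for all $H$-diffusions $P$ from points $z$ with $r\le V(z)\le R$. If not, (8) and Lemma IV.2 give an $H$-diffusion from such a point with $E_PU(w(s))\ge U(z)$ for all $s$. Since $E_PV(w(s))\le V(z)$, the strict form of Jensen's inequality forces $V(w(s))=V(z)$ a.s. By Lemma III.4(ii), this contradicts (b).

Lemma IV.3 and telescoping now give $\sum_{k\ge0}Q(r\le V(x(kn))\le R)\le n$ for all $Q$ and $x_0$. So for each integer $\ell\ge1$, some term with $k<\ell$ is at most $n/\ell$. Applying the maximal inequality from that time $kn$, we get
$$
Q\Big(\sup_{s\ge\ell n}V(x(s))\ge\varepsilon\Big)\le\frac n\ell+\frac{V(x_0)}R+\frac r\varepsilon .
$$
Take the supremum over $Q$ and $|x_0|\le N$. Then let $\ell\to\infty$, followed by $r\to0$ and $R\to\infty$. ∎

## VI. Illustrative Examples: Stabilization by $G$-Noise and the Role of the Assumptions

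Throughout this section, $0<\underline\sigma\le\overline\sigma$ and $G_1(r)=\frac12(\overline\sigma^2r^+-\underline\sigma^2r^-)$.

**Example VI.1 (Stabilization by intermittent noise).** Let $\psi$ be locally Lipschitz with $u\cdot\psi(u)>0$ for $u\ne0$, and let $D$ be a matrix. Every point of $\ker D$ is an equilibrium of $\dot x=-D^\top\psi(Dx)$.

Following the idea of stabilization by rotational noise [19], take a skew-symmetric $S$ with $\bigcap_{j\ge0}\ker(DS^j)=\{0\}$, and consider
$$
dx=-D^\top\psi(Dx)\,dt+k(t)Sx\,dB_1+\tfrac12k(t)^2S^2x\,d\langle B_1\rangle+e(t)\,dB_2 .
$$
Here $\Gamma$ consists of the diagonal matrices with diagonal entries in $[\underline\sigma^2,\overline\sigma^2]$. The disturbance $e$ is continuous and square integrable, and may be unbounded. The gain $k$ is bounded and continuous, with
$$
\limsup_{t\to\infty}\int_t^{t+1}k(s)^2\,ds>0 .
$$
Thus the control may be switched off for arbitrarily long periods. We show that $x(t)\to0$ q.s.

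For $V=|x|^2$ we have $\mathcal LV=\overline\sigma^2|e(t)|^2-2Dx\cdot\psi(Dx)$, so $\operatorname{Ker}\eta=\ker D$. With this $V$, the theorem of [1] requires $e$ to be bounded and gives only $Dx(t)\to0$ and convergence of $|x(t)|$.

Choose $t_n\to\infty$ such that $k(t_n+\cdot)^2$ converges weak* to some $\kappa$ with $\int_0^1\kappa>0$. The corresponding limiting Hamiltonian is
$$
H^*=-p\cdot D^\top\psi(Dx)+\kappa(s)\,G_1\big(p\cdot S^2x+(Sx)^\top A\,Sx\big).
$$
By Theorem V.3(ii), some $H^*$-diffusion stays in $\ker D\cap\{|x|^2=V_\infty\}$. By (2), its drift is $\frac12\rho S^2w$ and its diffusion matrix is $\rho\,Sw(Sw)^\top$, where $\underline\sigma^2\kappa\le\rho\le\overline\sigma^2\kappa$.

Suppose that $DS^jw\equiv0$. Its quadratic variation vanishes, so $DS^{j+1}w=0$ on the support of the measure $\rho(s)\,ds$. This support is nonempty and closed, and $w$ is constant on each complementary interval. Hence $DS^{j+1}w\equiv0$. Induction gives $w\equiv0$, and so $V_\infty=0$.

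**Example VI.2 (Assumption III.2 cannot be deleted).** Let $d=m=1$, $G=G_1$, and
$$
dx=-x\,dt+e^t(1-x^2)^+\,dB .
$$
This is modeled on the strong-noise equations whose spikes are studied in [20]. Choose $0\le\phi\in C_c^2(\mathbb R)$ with $\phi=2-x^2$ on $[-1,1]$, and put $V=e^{-2t}\phi(x)+((x^2-1)^+)^3$. Then, for a constant $C$,
$$
\mathcal LV\le Ce^{-2t}-\underline\sigma^2((1-x^2)^+)^2-6x^2((x^2-1)^+)^2 .
$$
So Assumptions III.1 and V.1 hold, with $\operatorname{Ker}\eta=\{-1,1\}$.

By Theorem V.5 and connectedness, $\Lambda$ is $\{-1\}$, $\{1\}$ or $[-1,1]$. In the first two cases, the continuous local martingale $x(t)+\int_0^tx(s)\,ds$ would tend to $-\infty$ or $+\infty$. This has probability zero under every scenario. Hence $\Lambda=[-1,1]$ q.s., and the convex hull in Theorem V.5 is attained.

**Example VI.3 (Assumption III.1 cannot be deleted).** Let $r\in C^1\cap L^2(\mathbb R_+)$ satisfy $0\le r\le1$ and $\limsup_{t\to\infty}r(t)=1$. Take $f=-x+r+\dot r$ and $g=h=0$. Assumption III.2 holds, and $V=(x-r(t))^2$ satisfies
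$$
\mathcal LV=-2(x-r)^2\le2r^2-x^2 .
$$
Yet the solution $x=r$ does not approach $\operatorname{Ker}\eta=\{0\}$.

## VII. Conclusion

Under Assumptions III.1 and III.2, limit sets of quasi-surely bounded solutions are viable for the limiting equations. As a result, $\operatorname{Ker}\eta$ in the principle of [1] can be replaced by $\operatorname{Viab}(\operatorname{Ker}\eta)$, and the time-uniform bound on $g$ can be removed. Our converse theorem and exact convergence criterion are restricted to the autonomous, locally Lipschitz case. Their time-dependent analogues are not addressed here.

## VIII. Appendix

### A. Proof of Lemma III.4

(i) If an Itô process satisfies (2), Itô's formula shows that the process in Definition III.3 is a local supermartingale. It is bounded on bounded time intervals, so it is a supermartingale, also in the natural filtration.

Conversely, let $P$ be a $J$-diffusion. Testing with cutoffs of linear functions shows that $w=z+\Delta+M$, with $\Delta$ continuous of finite variation and $M$ a continuous local martingale. For each polynomial $\varphi$ of degree at most two with rational coefficients, localization gives
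$$
\varphi_x(w)\cdot d\Delta+\tfrac12\operatorname{tr}(\varphi_{xx}\,d\langle M\rangle)\le J\varphi(w,s)\,ds .
$$
Using $\pm\varphi$, first linear and then quadratic, we see that $\Delta$ and $\langle M\rangle$ are absolutely continuous. At any point, the pairs $(\varphi_x,\varphi_{xx})$ of these countably many polynomials are dense. This proves (2).

The set $\{(b,a)(x,t,q):q\in\Gamma\}$ is compact and convex, with support function $H$. Separation and measurable selection therefore give a progressively measurable $q(s)$.

(ii) The representation theorem for continuous local martingales [16, Chapter V] gives, on an extension, a Brownian motion $W$ with $M=\int gq^{1/2}\,dW$. The process $B=\int q^{1/2}\,dW$ has its law in $\mathcal Q$, and $w$ solves (1) driven by $B$. Pathwise uniqueness completes the proof. ∎

### B. Proof of Lemma IV.2

Let $\bar H$ be the Hamiltonian formed with $\bar g$ in place of $g$. On bounded sets of $(x,p,A)$, it is bounded and equicontinuous, uniformly in $t$. For $|x|\le N$,
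$$
|H-\bar H|(x,t,p,A)\le C_N|A|\big(\nu(t)+\nu(t)^{1/2}\big). \tag{11}
$$
By (4), the integral of the right side over $[t,t+T]$ tends to zero as $t\to\infty$.

(i) Choose a subsequence along which $\bar H(x,t_n+\cdot,p,A)$ converges weak* in $L^\infty(\mathbb R_+)$ for all rational $(x,p,A)$. The bounds, the moduli of continuity and sublinearity are expressed by countably many linear inequalities. They therefore hold for the limits outside one null set of times.

Extend the limits by continuity in $(x,p,A)$, and set them equal to zero on that null set. This defines a Hamiltonian $H^*$ with the bounds and moduli of $\bar H$. Equicontinuity and (11) give (3). Boundedness of $\bar H$ and (11) also give the assertion about $t_n'$.

(ii) Let $N>\sup_n|z_n|$, and let $w^N$ be $w$ stopped when $|w|$ reaches $N$. By Lemma III.4(i), under $P_n$ its drift is bounded by a constant $C_N$, and the trace of its diffusion matrix is at most $C_N+2\nu(t_n+s)$. For bounded stopping times $\tau\le\tau'\le\tau+\delta$ with $\delta\le1$, this gives
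$$
E_{P_n}|w^N(\tau')-w^N(\tau)|^2\le C_N'\delta+4\sup_{t\ge t_n}\int_t^{t+1}\nu(s)\,ds .
$$
The right side tends to zero as $n\to\infty$ and then $\delta\to0$. By Aldous's criterion [21], the laws of the continuous processes $w^N$ are tight in $\mathcal W$. By (6), $(P_n)$ is tight as well.

Let $P_n\to P$ along a subsequence. Fix $\varphi\in C_c^2$ and $r<r'$, and put
$$
I_n(w)=\int_r^{r'}H^{t_n}\varphi(w(s),s)\,ds,\qquad I(w)=\int_r^{r'}H^*\varphi(w(s),s)\,ds .
$$
The $I_n$ are uniformly bounded. Moreover, $I_n(w_n)\to I(w)$ whenever $w_n\to w$. To see this, first replace $H$ by $\bar H$ using (11). Next use equicontinuity to replace $w_n$ and $w$ by one step function uniformly close to $w$. Finally apply (3) and (11) on each step.

Let $\Phi\ge0$ be a bounded continuous function of $w|_{[0,r]}$. By the extended continuous mapping theorem, we can pass to the limit in
$$
E_{P_n}\big[\Phi\,\big(\varphi(w(r'))-\varphi(w(r))-I_n(w)\big)\big]\le0 .
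$$
Hence $P$ is an $H^*$-diffusion from $z$. ∎

### C. Proof of Theorem IV.5

**(b)⇒(a).** For large $R$, the perturbed equation satisfies Assumption V.1 with $V=((|x|^2-R^2)^+)^3$ and $\gamma=\eta=0$. So Theorem IV.4 applies to it. Its limiting Hamiltonians equal $H$ on $K$ for almost every time. Hence its limiting diffusions that stay in $K$ are $H$-diffusions, and (a) follows.

**(a)⇒(b).** *Step 1: the equation.* Let $\chi$ be smooth, compactly supported and equal to $1$ on $K_1=\{d(\cdot,K)\le1\}$. Let $\tilde B=(B,B',B'')$ take values in $\mathbb R^m\times\mathbb R^d\times\mathbb R^d$. Let $\tilde\Gamma$ consist of the nonnegative definite matrices whose diagonal blocks $q,q',q''$ satisfy
$$
q\in\Gamma,\qquad\operatorname{tr}q'\le1,\qquad q''_{ii}\le2\quad(1\le i\le d).
$$
This set is compact and convex. With $(\mathbf e_i)$ the standard basis, consider
$$
dx=\chi(x)\Big[f\,dt+g\,dB+h\,d\langle B\rangle+\lambda(t)\Big(dB'+\sum_i\mathbf e_i\,(d\langle B_i''\rangle-dt)\Big)\Big]. \tag{12}
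$$
For every continuous $\lambda>0$ tending to zero, (12) has the first two properties in (b).

Put $\sigma(x,q)=(g(x)q^{1/2},\,0)\in\mathbb R^{d\times(m+d)}$. At $x\in K_1$, the pairs of drift and diffusion matrix allowed by (12) include
$$
\big(b(x,q)+u,\ (\sigma(x,q)+v)(\sigma(x,q)+v)^\top\big),\qquad q\in\Gamma,\quad|u|,|v|\le\lambda(t). \tag{13}
$$
Indeed, give $(B,B')$ the covariance $\Sigma\Sigma^\top$, where $\Sigma$ has block rows $(q^{1/2},0)$ and $v/\lambda(t)$. Take $B''$ uncorrelated with them, with $q''=\operatorname{diag}(1+u_i/\lambda(t))$.

By Lemma III.4, it remains to construct $\lambda$ and an Itô process $X$ in $K_1$ that satisfies (13) and has limit set $K$.

*Step 2: one cycle.* By Lemma IV.2, the $H$-diffusions that stay in $K$ form a weakly compact set. The map sending such a law to its starting point is continuous, and it is onto $K$ by viability. It therefore has a Borel right inverse $y\mapsto P_y$. Choose $L\ge\sqrt d$ such that $b(\cdot,q)$ and $\sigma(\cdot,q)$ are $L$-Lipschitz on $K_1$ for all $q\in\Gamma$. Fix $q_0\in\Gamma$.

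Given $0<\varepsilon\le1$ and $X(0)\in K$, define a cycle of length $2$ as follows. First run
$$
dX=\chi(X)b(X,q_0)\,dt+\chi(X)g(X)q_0^{1/2}\,dW+\varepsilon\,dW', \tag{14}
$$
with independent Brownian motions $W,W'$, until $\tau=1\wedge\inf\{t:d(X(t),K)\ge\varepsilon\}$.

Next let $y_0$ be a Borel choice of a point of $K$ nearest to $X(\tau)$, and put $\xi=X(\tau)-y_0$. Sample a path $y$ with conditional law $P_{y_0}$ given the past, and set
$$
X(\tau+s)=y(s)+(1-s)^+\xi,\qquad0\le s\le2-\tau .
$$
Then $d(X,K)\le\varepsilon$ throughout the cycle, and $X(2)\in K$.

In both phases, the drift and diffusion matrix have the form (13). In the first, $u=0$ and $v=(0,\varepsilon I)$. In the second, with $q$ given by Lemma III.4(i),
$$
u=b(y,q)-b(X,q)-\xi1_{\{s<1\}},\qquad v=\sigma(y,q)-\sigma(X,q).
$$
Thus $|u|,|v|\le(L+1)\varepsilon$ during the whole cycle.

*Step 3: visiting all of $K$.* Fix $\zeta\in K$. Since $K$ is connected, the open set $O=\{d(\cdot,K)<\varepsilon\}$ is path connected. The paths that stay in $O$ on $[0,1]$ and satisfy $|w(1)-\zeta|<\varepsilon$ form an open set. It contains a path from each $z\in K$.

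Equation (14) has bounded Lipschitz coefficients and is uniformly elliptic. Its law from $z$ therefore has full support among the continuous paths from $z$ [22], and gives this open set positive probability. The law depends continuously on $z$, so this probability is lower semicontinuous. It is thus bounded below on $K$ by some $\theta(\varepsilon,\zeta)>0$. Consequently, each cycle comes within $\varepsilon$ of $\zeta$ with conditional probability at least $\theta(\varepsilon,\zeta)$.

Choose $\zeta_j\in K$ such that every tail of the sequence is dense in $K$. In the $j$th block, run $n_j\ge1$ cycles with $\varepsilon=1/j$, where
$$
(1-\theta(1/j,\zeta_j))^{n_j}\le2^{-j}.
$$
The blocks have deterministic lengths. We can therefore choose a continuous positive $\lambda$ tending to zero with $\lambda\ge(L+1)/j$ on block $j$. The concatenated process then satisfies (13).

It stays within $1/j$ of $K$ during block $j$, so $\Lambda\subset K$. By the Borel–Cantelli lemma, almost surely it comes within $1/j$ of $\zeta_j$ during block $j$ for all large $j$. Hence $\Lambda=K$. ∎
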